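# Exploring Without Getting Worse: Monotone Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns while it is in use should not get worse, but an agent that is to become optimal must try policies that may be bad. In this paper, we determine when both demands can be met, with no restart distribution and with every policy that collects data counted. Our method, *reserve exploration*, finds one improvement over the initial policy, withholds part of it, and releases that part gradually to pay for exploration. We show that: (1) in a finite MDP, an agent whose performance never decreases can reach a near-optimal policy in polynomially many episodes if the policy gradient at its *initial* policy is not negligible, and can make almost no progress otherwise; (2) given one improvement of size $\Delta$, any learning algorithm that uses $N$ episodes and $K$ successive policies can be run with no decrease in $\tilde O((N+K^{3/2}\sqrt N)/\Delta)$ episodes; and (3) this cost is optimal up to logarithmic factors. The bound in (2) does not depend on the size of the state space, and it extends to several start distributions at once.

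## 1 Introduction

Reinforcement learning offers two kinds of guarantee. Safe improvement methods, which descend from the conservative policy iteration of Kakade and Langford [6], promise that each update helps. They reach a good policy only if something else supplies the exploration. Directed exploration methods reach a near-optimal policy unaided, but they run policies that may be far worse than earlier ones.

Kakade and Langford supplied the exploration through a restart distribution $\mu$, and guaranteed improvement of the performance $\eta_\mu$ measured from $\mu$. They named two further goals: an algorithm that uses only the given MDP, and updates that also improve the performance $\eta_D$ from the true start distribution.

We pursue both goals under a strict requirement. With high probability, the policy used in each episode must be at least as good as the policy used in the episode before. There is no tolerance, and no episode is set aside for experiments.

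Reserve exploration has two ingredients. First, a known improvement is taken only in part, and the remainder offsets the possible harm of later changes. Second, a new policy is phased in as its value is measured, and the measured effect is cancelled by reweighting earlier policies. The remainder then mostly pays for measurement error. Our contribution is to prove that the first ingredient is available essentially whenever monotone progress is possible, and that the second gives the optimal rate. We review existing methods, state the results, and then give the algorithms and lower bounds.

## 2 Preliminaries

A finite **Markov decision process** (MDP) has states $S$, actions $A$, a start distribution $D$, and, for each pair $(s,a)$, a joint law for a reward $r\in[0,1]$ and a next state. Fix $0\le\gamma<1$ and let $H=1/(1-\gamma)$. An **episode** starts from $D$ and ends after each step with probability $1-\gamma$. Its **score** is its last reward. The expected score of a policy $\pi$ is the normalized discounted reward

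$$\eta_D(\pi)=(1-\gamma)E\Big[\sum_{t\ge0}\gamma^tr_t\Big].$$

A **policy** is any rule for acting during an episode. It is **stationary** if it has the form $\pi(a;s)$. For such a policy we use the normalized values $V_\pi,Q_\pi\in[0,1]$, the advantage $A_\pi=Q_\pi-V_\pi$, and the discounted state distribution $d_{\pi,D}$, all as in [6]. A **mixture** $\sum_i x_i[\pi_i]$ is the policy that draws $i$ with probability $x_i$ at the start of the episode and then follows $\pi_i$. The agent sees which component was drawn.

To treat several performance measures, let $D_1,\dots,D_m$ be start distributions and write $\eta(\pi)=(\eta_{D_1}(\pi),\dots,\eta_{D_m}(\pi))$. A **round** runs one policy once from each $D_j$, with a single draw in the case of a mixture. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the $l_\infty$ norm. A policy is **$\varepsilon$-optimal** if it is within $\varepsilon$ of the optimal value $\eta^*$ in every coordinate. Unless $m$ is mentioned, $m=1$ and $D_1=D$, so a round is an ordinary episode.

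An **agent** starts with a given stationary policy $\rho_0=\pi_0$. Before round $t$, it chooses a policy $\rho_t$ on the basis of its experience.

**Definition 2.1.** A run of an agent is **monotone** if $\eta(\rho_0)\le\eta(\rho_1)\le\eta(\rho_2)\le\cdots$.

**Definition 2.2.** An **$(N,K)$-learner** is any algorithm that adaptively requests at most $N$ rounds, in at most $K$ blocks of consecutive requests for the same policy. It need not be monotone, and it need not announce the lengths of its blocks.

The **initial slope** is

$$g\equiv E_{s\sim d_{\pi_0,D},\,a\sim\pi_0}\,|A_{\pi_0}(s,a)|.$$

For Gibbs table-lookup policies, $Hg$ is the $l_1$ norm of the policy gradient at $\pi_0$. Throughout, $\tilde O$ hides polylogarithmic factors, including those in the failure probability $\delta$.

## 3 The Limits of Existing Methods

We ask three questions:

(1) From which initial policies can a monotone agent become near-optimal in a reasonable time?
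(2) How many extra episodes does monotonicity cost?
(3) Can several performance measures be improved together?

### 3.1 Safe Improvement Methods

Conservative policy iteration [6], safe policy iteration [14] and trust region methods [16] bound the gain of an update from below. Safe policy gradients [13] give monotone improvement with high probability from on-policy data. Recent work also obtains monotone value estimates under function approximation [3].

These methods do not direct exploration. The global guarantee of [6], for example, scales with the mismatch $\|d_{\pi^*,D}/\mu\|$, which can be infinite for $\mu=D$. A large initial gradient does not prevent a long plateau later [6, section 3.2], and softmax gradient ascent can take exponential time even from a uniform start distribution [9].

### 3.2 Directed Exploration Methods

Algorithms such as $E^3$ [7] need no restart distribution, but their performance fluctuates. Conservative exploration [17, 5, 18] limits the cumulative shortfall below a fixed baseline. The closest work to ours is that of Li et al. [8], who keep every episode above a fixed threshold by mixing an exploring policy with a safe one. These results assume a positive allowance below the baseline, and they permit performance to fall within it. Uniform last-iterate guarantees [10] give a decreasing *bound* on suboptimality, while the performance itself may still fall.

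The idea of hiding a little exploration inside a profitable policy is also central to incentivized exploration [11]. Bandit algorithms that are monotone on average over a prior appear in [12]. Monotone supervised learning is studied in [1], where the data do not depend on the learner.

Our requirement adds one difficulty. An allowance below a fixed threshold can be reused in every episode. For a monotone agent, each gain raises the threshold permanently, even if the gain was only insurance against a loss that did not occur.

## 4 Monotone RL

This section states the main results.

### 4.1 The First Improvement

The first improvement must be found from episodes of $\pi_0$ alone. For $h:S\times A\to[0,1]$, let $\bar h(s)=\sum_a\pi_0(a;s)h(s,a)$ and

$$\pi_h(a;s)=\pi_0(a;s)\big(1+h(s,a)-\bar h(s)\big).$$

The policy advantage of $\pi_h$, in the sense of [6], is

$$\mathbb A_j(h)=E_{s\sim d_{\pi_0,D_j},\,a\sim\pi_0}[h(s,a)A_{\pi_0}(s,a)].$$

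For a finite class $\mathcal H$ of such functions, let $\mathbb A^*=\max_{h\in\mathcal H}\min_j\mathbb A_j(h)$. If $m=1$ and $\mathcal H=\{0,1\}^{S\times A}$, then $\mathbb A^*=g/2$, since advantages average to zero under $\pi_0$.

**Lemma 4.1.** *There is a procedure that runs only $\pi_0$ and has the following properties with probability at least $1-\delta$. If it stops, it returns $h$ and $\mathbb A_0\in(0,\frac12]$ with $\mathbb A^*/6\le\mathbb A_0\le\min_j\mathbb A_j(h)$. If $\mathbb A^*>0$, it stops within $\tilde O(\log(2|\mathcal H|)/\mathbb A^{*2})$ rounds. For such $h$ and $\mathbb A_0$:*

*i) along the stationary policies $(1-\alpha)\pi_0(a;s)+\alpha\pi_h(a;s)$, with $0\le\alpha\le\frac{\mathbb A_0}{8H}$, every measure has derivative at least $H\mathbb A_0/2$ in $\alpha$;*

*ii) an explicit policy $\pi_1$ improves every measure by at least $\frac{\mathbb A_0}{4\ln(2/\mathbb A_0)}$.*

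This is essentially one step of conservative policy iteration. The proof is in the appendix.

### 4.2 Answering question 1

The first improvement is the only one that has to be easy to find.

**Theorem 4.2.** *There is an agent, using only stationary policies and no restart distribution, for which the following holds in every finite MDP with probability at least $1-\delta$. Its run is monotone. If $g>0$, all its policies are $\varepsilon$-optimal after a number of episodes polynomial in $|S|$, $|A|$, $H$, $1/\varepsilon$, $1/g$ and $\log(1/\delta)$.*

The agent does not know $g$, and no mismatch coefficient appears. The converse holds for each individual MDP.

**Theorem 4.3.** *Let $M$ be any finite MDP, regarded as having two extra unreachable states, and let $\kappa=3H\sqrt g$. Suppose an agent is monotone with probability at least $1-\delta$ in every MDP with these states and actions. Then in $M$, for every $T$, with probability at least $1-2\delta-T\kappa$,*

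$$\eta(\rho_t)\le\eta(\pi_0)+2\kappa\qquad\text{for all }t\le T.$$

So polynomial dependence on $1/g$ is sufficient, and about $1/(H\sqrt g)$ episodes are necessary for any appreciable gain. Kakade and Langford observed that gradient methods fail on a chain whose initial gradient is exponentially small. Theorem 4.3 shows that every monotone agent fails there.

### 4.3 Answering questions 2 and 3

The next result is a black-box reduction. Its proof uses only that episodes are independent given their policies and have scores in $[0,1]$. It therefore applies equally to finite horizons, partial observability and any form of function approximation.

**Theorem 4.4.** *Suppose we are given $\pi_1$ and $\Delta>0$ such that $\pi_1$ improves on $\pi_0$ by at least $\Delta$ in each of $m$ measures. For any $(N,K)$-learner, reserve exploration serves the learner's requests with correctly distributed data. With probability at least $1-\delta$, it:*

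*i) is monotone in all $m$ measures;*

*ii) finishes within $\tilde O\big(m\,(N+K^{3/2}\sqrt N)/\Delta\big)$ rounds;*

*iii) can then switch, with no decrease, to any $\frac\Delta4$-optimal policy that the learner outputs.*

Lemma 4.1 supplies $\Delta$ within a logarithmic factor of $\mathbb A^*$. If $K\le N^{1/3}$, the overhead is a factor $\tilde O(m/\Delta)$. If the learner changes its policy in every episode, the cost is quadratic in $N$.

For a learner with small regret, the factor $1/\Delta$ leaves the leading terms. The regret of a sequence of policies is the sum of their suboptimalities.

**Corollary 4.5.** *Let $\pi_1$ and $\Delta$ be as above, with $m=1$. Fix $T\ge2$ and let $\ell=\lceil\log_2T\rceil$. Suppose that for each $N\le T$ we have an $(N,K)$-learner whose regret over $N$ episodes is at most $R(N)$ with probability at least $1-\frac{\delta}{3(\ell+1)}$. Assume that $R$ is positive and nondecreasing, that $R(N)/N$ is nonincreasing, and that some $N_0\le T$ has $R(N_0)/N_0\le\frac{\Delta}{48\ell}$. Then there is an agent which, with probability at least $1-\delta$, is monotone and has regret*

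$$\tilde O\Big(R(T)+K^{3/2}\sqrt T+\frac{N_0+K^{3/2}\sqrt{N_0}}{\Delta}+\frac1{\Delta^2}\Big)$$

*over $T$ episodes.*

The proof is in the appendix. For two examples, take finite horizon $H$ and rewards in $[0,1]$ at each step, so that the score is the return divided by $H$. We state regret in units of return, for $N$ and $T$ above a polynomial threshold.

- For tabular MDPs, [19] obtains regret $\tilde O(\sqrt{|S||A|H^3N})$ with $K=O(H+\log\log N)$. The monotone regret is $\tilde O(\sqrt{(|S||A|+H^2)H^3T})$. When $|S||A|\ge H^2$, this matches the lower bound for unconstrained agents [2], up to logarithms.
- For linear MDPs of dimension $d$, [4] obtains regret $\tilde O(\sqrt{d^3H^4N})$ with $K=O(dH\log N)$. The monotone regret is $\tilde O(\sqrt{d^3H^5T})$.

Finally, both terms in theorem 4.4 are necessary, even for agents designed for the problem at hand.

**Theorem 4.6.** *There is a constant $c>0$ such that, for all integers $K,n\ge1$ and all $\Delta\in(0,\frac12]$, with $N=100Kn$, there are policies $\pi_0,\pi_1$ and a family of finite-horizon MDPs for which:*

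*i) $\eta(\pi_1)=\eta(\pi_0)+\Delta$ in every member;*

*ii) one $(N,K)$-learner outputs an optimal policy with probability at least $0.99$ in every member;*

*iii) if an agent is monotone with probability at least $0.99$ in every member, then in some member, with probability at least $\frac12$, none of its first $c\,(N+K^{3/2}\sqrt N)/\Delta$ policies is $\frac14$-optimal.*

## 5 Reserve Exploration

### 5.1 With Stationary Policies

We modify $E^3$ [7] so that each exploring policy stays close in value to a base policy. The base moves along the path of lemma 4.1(i).

Run the procedure of lemma 4.1 with $\mathcal H=\{0,1\}^{S\times A}$. Let $p=|S||A|$. For $k=0,\dots,p+1$, let $b_k$ be the policy on the path with $\alpha=\frac{k\mathbb A_0}{8H(p+1)}$. Then

$$\eta(b_{k+1})-\eta(b_k)\ge\sigma\equiv\frac{\mathbb A_0^2}{16(p+1)}.\tag{5.1}$$

Set $w=\min(\sigma,\varepsilon)/12$ and $\lambda=w^2/2$. A pair is **known** once it has been tried $n$ times, where $n$ is fixed in the proof. Estimate $D$ from $n$ episodes of $\pi_0$.

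Let $\hat M$ be the empirical MDP built from the first $n$ outcomes of each known pair. In $\hat M$, taking an unknown pair ends the episode with score 0, and we call this an **escape**. Write $\hat\eta(\pi)$ and $\hat e(\pi)$ for the expected score and the escape probability in $\hat M$.

Phase $k=1,2,\dots$ is:

(1) Find a stationary policy $u$ maximizing $\hat e$.
(2) If $\hat e(u)\le w$, STOP and play a stationary maximizer of $\hat\eta$ forever.
(3) If $\hat e(b_k)\ge w$, let $\pi=b_k$. Otherwise, let $\pi$ be a stationary policy with the same expected state-action counts in $\hat M$ as $(1-w)[b_k]+w[u]$.
(4) Play $\pi$ until an episode ends with a new pair known.

The policy in step (3) chooses actions in proportion to those counts [15, section 6.9].

*Proof of theorem 4.2.* Let $\eta^\circ$ and $e$ be defined like $\hat\eta$ and $\hat e$, but with the true laws. Then $\eta^\circ\le\eta\le\eta^\circ+e$.

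Take $n=O(H^2(|S|+\log\frac p\delta)/\lambda^2)$. With probability at least $1-\delta/3$, all the estimated state distributions are within $\lambda/(H+2)$ in total variation, and all the estimated mean rewards are within $\lambda/(H+2)$. An episode has expected length $H$, so coupling gives $|\hat\eta-\eta^\circ|\le\lambda$ and $|\hat e-e|\le\lambda$ for all policies and phases. Hence

$$\hat\eta-\lambda\le\eta\le\hat\eta+\hat e+2\lambda.\tag{5.2}$$

Both $\hat\eta$ and $\hat e$ are linear in the counts. In the second case of step (3), we therefore have $|\hat\eta(\pi)-\hat\eta(b_k)|\le w$ and $w^2\le\hat e(\pi)\le2w$. By equation 5.2, in either case,

$$|\eta(\pi)-\eta(b_k)|\le3w+3\lambda\le6w.$$

Since $12w\le\sigma$, equation 5.1 shows that each phase is at least as good as the previous one, starting from $b_0=\pi_0$.

Step (4) is reached at most $p$ times. When the algorithm stops, every policy has $\hat e\le w$. By equation 5.2, the final policy has value at least $\eta^*-w-3\lambda\ge\eta^*-4w$, so it is $\varepsilon$-optimal. The last switch is also monotone, since for $k\le p$,

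$$\eta^*-4w\ge\eta(b_{k+1})-4w\ge\eta(b_k)+6w.$$

Each episode in step (4) tries an unknown pair with probability at least $w^2-\lambda=w^2/2$, and at most $pn$ episodes can do so. With probability at least $1-\delta/3$, the phases therefore take $O((pn+\log\frac1\delta)/w^2)$ episodes in total. Lemma 4.1, with failure probability $\delta/3$, gives $\mathbb A_0\ge g/12$ and bounds the remaining episodes. $\square$

### 5.2 With an Arbitrary Learner

The rate in theorem 4.4 has a simple explanation. To serve $N$ requests in $T$ rounds, the requested policy needs weight about $N/T$. A typical block measures its policy to accuracy $\sqrt{K/N}$. If the measured effect can be cancelled, the $K$ changes of policy cost $K\cdot\frac NT\cdot\sqrt{K/N}$ in total. This is at most $\Delta$ when $T\ge K^{3/2}\sqrt N/\Delta$.

We describe the algorithm for any policies $\pi_-,\pi_+$ whose values differ by at least $\Delta$, in favor of $\pi_+$, in every measure. It starts from $\omega_0[\pi_-]+(1-\omega_0)[\pi_+]$ with $\omega_0\le\frac12$, and it has a budget $0<B\le\omega_0\Delta$.

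The current weight $\omega$ on $\pi_-$ is the **reserve**. To **pay** $c$ means to move weight $c/\Delta$ from $\pi_-$ to $\pi_+$, which raises every measure by at least $c$. Let $f(u)=\eta(u)-\eta(\pi_+)$, and set

$$J=K(1+\lfloor\log_2N\rfloor),\qquad L=4\ln\frac{4m(J+1)}\delta,$$

$$\bar k=\max\{k:2^k\le(6kJ)^m\},\qquad\xi=\frac B{8\bar k},\qquad\zeta=\frac\xi{3J}.$$

Note that $1\le\bar k=O(m\log(2mJ))$.

Each block is divided into **stages** $i=0,1,\dots$. Stage $i$ serves requests $2^i$ through $2^{i+1}-1$ of the block, or fewer if the block ends. There are at most $J$ stages. The algorithm also keeps a list of **anchors** $(u_l,x_l,\hat v_l)$, initially empty.

First play the starting mixture until $\pi_+$ has been drawn $N$ times. Then, for each stage $i$ of a block with policy $u$:

(1) Let $\hat f$ be the average score vector of the block's $2^i-1$ earlier requests, minus that of the $N$ rounds of $\pi_+$. If $i=0$, let $\hat f=0$. With $\lambda_i=\sqrt{L/2^i}$, set

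$$x=\min\Big\{\frac1{6\bar k},\ \frac\zeta{\lambda_i},\ \frac\xi{\|\hat f\|}\Big\},\qquad\hat v=x\hat f.$$

(2) Look for coefficients $y_l\in[-1,1]$ with $\|\hat v-\sum_ly_l\hat v_l\|\le\zeta$. If there are none, append $(u,x,\hat v)$ to the anchors, and give it coefficient 1 and the others coefficient 0.

(3) Pay $6\bar k\zeta$, plus $2\xi$ if an anchor was appended. In the same update, switch to

$$\rho=\omega[\pi_-]+x[u]+\sum_l(1-y_l)x_l[u_l]+(\text{remaining weight})[\pi_+].$$

(4) Play $\rho$ until the stage is served, passing a round to the learner whenever the component $x[u]$ is drawn.

When the learner finishes, switch to the mixture of $\pi_-$ and $\pi_+$ with reserve $\omega_0-B/\Delta$.

**Lemma 5.1.** *Let $G$ be the sum of $\|f(u)\|$ over the learner's requests. With probability at least $1-\delta$, this algorithm is monotone and finishes within*

$$\tilde O\Big(m\Big(N+\frac{G+K^{3/2}\sqrt N}B\Big)\Big)\text{ rounds.}$$

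*Proof.* We first check that the algorithm is well defined. Suppose there are $k\ge1$ anchors. The difference of two sums of the $\hat v_l$ over distinct subsets is, up to sign, one anchor minus a $\{-1,0,1\}$-combination of earlier anchors. By step (2), its norm exceeds $\zeta$. All $2^k$ subset sums lie in $[-k\xi,k\xi]^m$, which is covered by $(6kJ)^m$ cubes of side $\zeta$. Hence $k\le\bar k$.

It follows that $u$ and the anchors have total weight at most $\frac{2\bar k+1}{6\bar k}\le\frac12$. The payments in step (3) total at most $6\bar k\zeta J+2\bar k\xi=B/2$. So all weights are nonnegative, and the final switch pays at least $B/2$.

Next we bound the estimation error. Regard each block as reading from its own infinite sequence of independent rounds. For $i\ge1$, Hoeffding's inequality shows that a coordinate of the block average errs by more than $\lambda_i/2$ with probability at most $2e^{-L/4}$. A coordinate of the average for $\pi_+$ errs by more than $\frac12\sqrt{L/N}$ with probability at most $2e^{-L/2}$. We have $2^i\le N$ and $\lambda_0\ge1$. Thus, with probability at least $1-\delta/2$, every stage has $\|\hat f-f(u)\|\le\lambda_i$. Assume this event.

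Let $v=xf(u)$ and $v_l=x_lf(u_l)$. The choice of $x$ gives $\|v-\hat v\|\le\zeta$ and $\|v\|\le2\xi$, and likewise for the anchors. By linearity,

$$\eta(\rho)=\eta(\pi_+)-\omega\big(\eta(\pi_+)-\eta(\pi_-)\big)+\sum_lv_l+\Big(v-\sum_ly_lv_l\Big).$$

The last term has norm at most $(2+\bar k)\zeta\le3\bar k\zeta$, so it changes by at most $6\bar k\zeta$ at each update. The sum $\sum_lv_l$ changes only when an anchor is appended, and then by at most $2\xi$. Step (3) pays for both changes. The final switch removes both terms, at a loss of at most $2\bar k\xi+3\bar k\zeta<B/2$. This proves monotonicity.

Finally we bound the time. With probability at least $1-\delta/2$, each of the at most $2N$ waits for a component of weight $x$ lasts at most $\lceil\ln(4N/\delta)/x\rceil$ rounds. The initial waits have weight at least $\frac12$. The $j$-th request of a block has $\lambda_i\le\sqrt{2L/j}$, so

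$$\frac1x\le6\bar k+\frac{\lambda_i}{\zeta}+\frac{\|f(u)\|+\lambda_i}\xi\le6\bar k+\frac{\|f(u)\|}\xi+\frac2\zeta\sqrt{\frac{2L}j}.$$

If the blocks have lengths $n_b$, the sum of $j^{-1/2}$ over all requests is at most $2\sum_b\sqrt{n_b}\le2\sqrt{KN}$. The result follows from $1/\xi=\tilde O(m/B)$ and $1/\zeta=\tilde O(mK/B)$. $\square$

*Proof of theorem 4.4.* Move from $\pi_0$ to $\frac12[\pi_0]+\frac12[\pi_1]$, which is an improvement. Apply lemma 5.1 with $\pi_-=\pi_0$, $\pi_+=\pi_1$ and $B=\Delta/4$, using $G\le N$. Each round passed to the learner is a fresh round of the policy it requested. The final mixture $\frac14[\pi_0]+\frac34[\pi_1]$ is at least $\Delta/4$ below $\eta(\pi_1)\le\eta^*$ in every measure, which gives iii. $\square$

## 6 How Much Must Monotonicity Cost?

Both lower bounds rest on the fact that a monotone agent must be safe in every MDP that its data cannot rule out.

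### 6.1 A Flat Start

If the initial slope is small, the data are consistent with an MDP in which all policies tie. There, any real change might be harmful.

*Proof of theorem 4.3.* Let $\beta=\sqrt g$ and assume $\beta>0$. For $g=0$, apply the argument with $\beta\downarrow0$. Make the extra states $\bot$ and $\top$ absorbing, with rewards 0 and 1. Define

$$W=(1-\beta)V_{\pi_0}+\beta/2\ \text{ on }S,\qquad W(\bot)=0,\qquad W(\top)=1.$$

Let $U(s,a)=E[(1-\gamma)r+\gamma W(s')]$ in $M$, and let $\bar r$ be the mean reward. Expanding the definitions gives

$$U(s,a)-W(s)=(1-\beta)A_{\pi_0}(s,a)+\beta(1-\gamma)\big(\bar r(s,a)-\tfrac12\big).\tag{6.1}$$

For $\phi\in\mathbb R^{S\times A}$ with $\|\phi\|<\beta/2$, we define an MDP $M_\phi$ by *diverting* some outcomes. Put $Y=W(s)+\phi(s,a)\in(0,1)$.

- If $U>Y$, replace the outcome of $(s,a)$ by reward 0 and state $\bot$ with probability $q=(U-Y)/U$.
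- Otherwise, replace it by reward 1 and state $\top$ with probability $q=(Y-U)/(1-U)$.

In $M_\phi$, the mean of $(1-\gamma)r+\gamma W(s')$ is exactly $Y$. Let $n^\phi_\rho\in\mathbb R^{S\times A}$ be the expected visit counts of a policy $\rho$ in one episode of $M_\phi$. Telescoping gives

$$\eta^\phi(\rho)=E_{s\sim D}W(s)+\langle n^\phi_\rho,\phi\rangle.\tag{6.2}$$

In particular, all policies tie in $M_0$.

We bound $q$ for $\phi=0$. In the first case, $U\ge\beta/2$ and $U\ge(1-\gamma)\bar r$. In the second, $1-U\ge\beta/2$ and $1-U\ge(1-\gamma)(1-\bar r)$. Equation 6.1 gives $q\le2|A_{\pi_0}|/\beta+\beta$ in both cases.

An episode of $\rho$ in $M_0$ is diverted with probability $\langle n^0_\rho,q\rangle$. Diversion only lowers the counts on $S\times A$, so for $\pi_0$ this probability is at most $H(2g/\beta+\beta)=\kappa$.

Run the agent in $M_0$. Let $\mathcal E$ be the event that $n^0_{\rho_t}\ne n^0_{\pi_0}$ for some $t\le T$. We claim that $\Pr(\mathcal E)\le2\delta$.

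To see this, draw $\phi$ uniformly from $[-1,1]^{S\times A}$, independently of the run. On $\mathcal E$, at the first such $t$, we have $\langle n^0_{\rho_t}-n^0_{\rho_{t-1}},\phi\rangle<0$ with probability $\frac12$. The diversion probabilities, and hence the counts, are continuous in the perturbation. So equation 6.2 then gives $\eta^{\alpha\phi}(\rho_t)<\eta^{\alpha\phi}(\rho_{t-1})$ for all sufficiently small $\alpha>0$. As $\alpha\to0$, the law of the first $T$ episodes in $M_{\alpha\phi}$ converges in total variation to that in $M_0$. Fatou's lemma and the agent's guarantee in $M_{\alpha\phi}$ now give $\frac12\Pr(\mathcal E)\le\delta$.

Couple the runs in $M$ and $M_0$ until the first diversion. A policy with the same counts as $\pi_0$ in $M_0$ is diverted with probability at most $\kappa$. Hence, with probability at least $1-2\delta-T\kappa$, the runs agree and $\mathcal E$ does not occur. Each of $\rho_0,\dots,\rho_T$ then has a value in $M$ within $\kappa$ of the common value in $M_0$. $\square$

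### 6.2 A Sequence of Discoveries

We now force the agent to introduce $K$ policies one after another, each with a value known only to within about $1/\sqrt n$.

*Proof of theorem 4.6.* An episode consists of choosing an action and moving to a state that displays a Bernoulli score and possibly a hint. The actions are $a_0$, $a_1$ and the pairs $(b,z)$, with $1\le b\le K+1$ and $1\le z\le Z$.

A member of the family is specified by **keys** $z_2,\dots,z_{K+1}$ and **penalties** $\theta_1,\dots,\theta_K\in[0,\frac12]$. The key $z_1=1$ is public. The mean scores are:

| action | mean score |
|---|---|
| $a_0$ | $\frac12-\Delta$ |
| $(b,z_b)$ with $b\le K$ | $\frac12-\theta_b$ |
| $(K+1,z_{K+1})$ | $1$ |
| any other, including $a_1$ | $\frac12$ |

For $b\le K$, action $(b,z_b)$ also reveals $z_{b+1}$ with probability $1/n$, independently of the score. Let $\pi_0$ and $\pi_1$ play $a_0$ and $a_1$, which gives i. Playing each $(b,z_b)$ until the next key appears takes $Kn$ episodes on average, so Markov's inequality gives ii.

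For iii, consider any $T\le(Kn+K^2\sqrt n)/\Delta$. Choose $Z$ so large that $\iota=Z^{-1/2}$ satisfies $2T\iota\le0.01$ for all such $T$, and $2K\iota\le\Delta$. Draw the keys uniformly.

*Removing lucky guesses.* In the **blind** process, $(b,z_b)$ behaves like $a_1$ until its key has been revealed. There the unrevealed keys are independent of the history. So the weight that $\rho_t$ puts on correct but unrevealed actions has mean at most $1/Z$. Except with probability $T/Z+T\iota\le0.01$, the real and blind processes agree for $T$ episodes, and this weight never exceeds $\iota$.

The real and blind values of each policy played then differ by at most $\iota/2$. Consequently, for any penalties, the blind process satisfies the following with probability at least $0.98$:

$$\text{for all }0\le t'\le t\le T,\text{ the blind value of }\rho_t\text{ is at least that of }\rho_{t'}\text{ minus }\iota.\tag{6.3}$$

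We work in the blind process from now on. Let $\tau_b$ be the episode that first reveals $z_{b+1}$, and let $\tau_0=0$. Let $x_{t,b}$ be the weight of $\rho_t$ on $(b,z_b)$ if $t>\tau_{b-1}$, and 0 otherwise.

Up to time $\tau_K$, blind values are at most $\frac12$. It therefore suffices to find penalties with $\Pr(\tau_K\le T)\le0.4$. For some fixed keys, all real values up to time $T$ are then below $\frac34$ with probability at least $\frac12$.

*The first term.* Set every penalty to $\frac12$. Condition 6.3 with $t'=0$ gives $\sum_bx_{t,b}\le2\Delta+2\iota\le4\Delta$ for $t\le\min(\tau_K,T)$. The expected number of hints in episodes satisfying this inequality is at most $4\Delta T/n$. Hence

$$\Pr(\tau_K\le T)\le0.02+\frac{4\Delta T}{Kn},$$

which is below $0.4$ for $T\le\frac{Kn}{12\Delta}$.

*The second term.* Set every penalty to 0, and let $y_t$ be the blind value of $\rho_t$. Let $\theta=\frac1{100\sqrt n}$. For each $b\le K$, consider the alternative in which only $\theta_b$ is changed, to $\theta$. The blind value of $\rho_t$ in this alternative is $y_t-\theta x_{t,b}$.

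Let $\mathcal E_b$ be the event that these alternative values satisfy condition 6.3 up to time $\min(\tau_b,T)$. It has probability at least $0.98$ under the alternative. Up to that time, the revealed action $(b,z_b)$ is played at most $n$ times in expectation. The relative entropy of the stopped history, from zero penalties to the alternative, is thus at most

$$-\tfrac n2\ln(1-4\theta^2)\le4n\theta^2.$$

By Pinsker's inequality, $\Pr(\mathcal E_b)\ge0.96$ with zero penalties.

Let $\mathcal F_b$ be the event that $\tau_b\le T$ and $\sum_{t\le\tau_b}x_{t,b}<n/100$. Episode $t$ reveals $z_{b+1}$ with conditional probability $x_{t,b}/n$. Summing these probabilities while the cumulative weight is below $n/100$ gives $\Pr(\mathcal F_b)\le0.01$.

Call $b$ *good* if $\mathcal E_b$ holds and $\mathcal F_b$ does not. By Markov's inequality, at least $K/2$ indices are good with probability at least $0.9$. With probability at least $0.88$, condition 6.3 also holds for $y_t$. Suppose both events occur and $\tau_K\le T$.

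Let $T_b=\tau_b-\tau_{b-1}$. For good $b$, some $t\in(\tau_{b-1},\tau_b]$ has $x_{t,b}\ge\frac n{100T_b}$. Since $x_{\tau_{b-1},b}=0$, condition 6.3 and $\mathcal E_b$ give

$$y_{\tau_b}\ge y_t-\iota\ge y_{\tau_{b-1}}+\theta x_{t,b}-2\iota\ge y_{\tau_{b-1}}+\frac{\sqrt n}{10^4T_b}-2\iota.$$

For the other $b$, we have $y_{\tau_b}\ge y_{\tau_{b-1}}-\iota$. The total rise $y_{\tau_K}-y_0$ is at most $\Delta$. Summing over $b$, and using $2K\iota\le\Delta$ and the Cauchy–Schwarz inequality,

$$2\Delta\ge\frac{\sqrt n}{10^4}\sum_{b\text{ good}}\frac1{T_b}\ge\frac{\sqrt n}{10^4}\cdot\frac{(K/2)^2}T.$$

So $\Pr(\tau_K\le T)\le0.12$ whenever $T<\frac{K^2\sqrt n}{8\cdot10^4\Delta}$. Taking the larger of the two bounds proves iii, since $K^{3/2}\sqrt N=10K^2\sqrt n$. $\square$

## 7 Discussion

We have shown that monotone improvement is compatible with directed exploration, and we have determined its worst-case cost. We close with some consequences and limitations.

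### 7.1 Can $\eta_D$ and $\eta_\mu$ improve together?

Kakade and Langford [6, section 7.2] remark that this is impossible in general, the obstacle being a small policy advantage under $D$. Lemma 4.1 and theorem 4.4, with $m=2$, show that the obstacle need only be absent at $\pi_0$. In a finite MDP, the indicator of $A_{\pi_0}>0$ maximizes both $\mathbb A_j(h)$, so it suffices that neither initial slope is negligible.

The learner may be conservative policy iteration itself. If its approximation error exceeds $\Delta/4$, its data can still be collected monotonically, but we make no claim about the final switch.

### 7.2 A second reason to be conservative

In [6], small steps keep an approximate update from doing harm. Our agents also hold back updates that are known to be safe, because the withheld gain is what makes later exploration possible. An agent that takes every verified gain at once may arrive at a plateau with nothing left to spend.

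### 7.3 Limits of the guarantee

Monotonicity concerns the expected score of each randomized policy. An individual episode can still go badly.

Theorem 4.2 uses stationary policies, but its polynomial is large. The optimal rate of theorem 4.4 uses mixtures, and we do not know whether stationary policies can attain it in large state spaces. Theorem 4.6 is a worst-case statement over families of MDPs, so particular families may allow a smaller overhead.

## 8 Appendix: Proofs

The proof of lemma 4.1 estimates the policy advantages with increasing accuracy until one is clearly positive.

*Proof of lemma 4.1.* From an episode of $\pi_0$ started at $D_j$, form

$$X=(1-\gamma)\cdot(\text{score})\cdot\sum_t\big(h(s_t,a_t)-\bar h(s_t)\big).$$

Given that step $t$ occurs at $(s_t,a_t)$, the expected score is $Q_{\pi_0}(s_t,a_t)$. Hence $EX=E[(h-\bar h)Q_{\pi_0}]=\mathbb A_j(h)$, where the middle expectation is over $d_{\pi_0,D_j}$ and $\pi_0$. The episode length has second moment at most $2H^2$, so $EX^2\le2$.

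For $i=1,2,\dots$, use the median of means to estimate every $\mathbb A_j(h)$ to within $2^{-i}$, with total failure probability $\delta2^{-i}$. This takes $O(4^i\log(2^im|\mathcal H|/\delta))$ rounds. Stop when all $m$ estimates for some $h$ are at least $2\cdot2^{-i}$, and return this $h$ with $\mathbb A_0=2^{-i}$.

If the estimates are accurate, then $\min_j\mathbb A_j(h)\ge\mathbb A_0$. The procedure stops no later than the first $i$ with $3\cdot2^{-i}\le\mathbb A^*$. This gives $\mathbb A_0\ge\mathbb A^*/6$ and the bound on the number of rounds.

For i, the derivative at $\alpha=0$ is $H\mathbb A_j(h)$ [6, equation 4.2]. If each step is given its own mixing coefficient, then $Er_t$ is a function of $t+1$ coefficients that is affine in each and takes values in $[0,1]$. Its mixed second derivatives are at most 2 in absolute value. Therefore

$$\Big|\frac{d^2\eta_{D_j}}{d\alpha^2}\Big|\le(1-\gamma)\sum_t\gamma^t\,2t(t+1)\le4H^2.$$

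On the stated interval, the derivative is at least $H\mathbb A_0-4H^2\alpha\ge H\mathbb A_0/2$.

For ii, let $k=\lceil H\ln(2/\mathbb A_0)\rceil\le2H\ln(2/\mathbb A_0)$. Let $\pi_1$ follow $\pi_0$, except that it uses $\pi_h$ at one step chosen uniformly from $0,\dots,k-1$. With $s_t$ distributed as under $\pi_0$, its gain is

$$\frac1k\sum_{t<k}\gamma^tE\Big[\sum_a\pi_h(a;s_t)A_{\pi_0}(s_t,a)\Big]\ge\frac{H\mathbb A_0-H\gamma^k}k\ge\frac{\mathbb A_0}{4\ln(2/\mathbb A_0)}.\qquad\square$$

The proof of corollary 4.5 applies lemma 5.1 repeatedly, shrinking the reserve as the learner's policies approach optimality.

*Proof of corollary 4.5.* Let $N_k=2^kN_0$ and $\varepsilon_k=R(N_k)/N_k$, for those $k\ge0$ with $N_k\le T$. Then $k\le\ell$. Let $\bar\pi_k$ be the uniform mixture of the policies requested by the learner with $N_k$ episodes. When its regret bound holds, $\bar\pi_k$ is $\varepsilon_k$-optimal. Give each learner, each use of lemma 5.1, and the estimate below failure probability $\frac\delta{3(\ell+1)}$, and assume that none fails.

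*The start.* Obtain $\bar\pi_0$ as in theorem 4.4, ending at $\frac14[\pi_0]+\frac34[\pi_1]$. Move to $\frac18[\pi_0]+\frac78[\bar\pi_0]$, which gains at least $\Delta/8-\varepsilon_0\ge0$. Play this mixture for $\tilde O(1/\Delta^2)$ episodes to estimate $\eta(\bar\pi_0)-\eta(\pi_0)$ to within $\Delta/8$. These steps account for the last two terms of the bound.

Let $\Delta'$ be half the estimate, and let $\Gamma=\eta^*-\eta(\pi_0)\ge\Delta$. Since $\varepsilon_0\le\Delta/8$, we have $\frac38\Gamma\le\Delta'\le\frac9{16}\Gamma$. Every $\bar\pi_k$ improves on $\pi_0$ by at least $\frac78\Gamma\ge\Delta'$.

*Epoch $k\ge1$.* Lower the weight on $\pi_0$ to

$$\omega_k=2(\ell-k+1)\,\varepsilon_{k-1}/\Delta',$$

with the rest on $\bar\pi_{k-1}$. Note that $\omega_1\le\frac19$. Apply lemma 5.1 to the learner with $N_k$ episodes, using $\pi_-=\pi_0$, $\pi_+=\bar\pi_{k-1}$, gap $\Delta'$ and $B=\varepsilon_{k-1}$.

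Then, in one update, pay a further $\varepsilon_{k-1}$ and replace $\bar\pi_{k-1}$ by $\bar\pi_k$. The replacement loses at most $\varepsilon_k\le\varepsilon_{k-1}$, so this update is monotone. The reserve left is $2(\ell-k)\varepsilon_{k-1}/\Delta'$, which is at least $\omega_{k+1}$ if there is another epoch.

By monotonicity, every policy in epoch $k$ is suboptimal by at most $\omega_k\Gamma+\varepsilon_{k-1}=O(\ell\varepsilon_{k-1})$. Also,

$$G\le R(N_k)+N_k\varepsilon_{k-1}\le2N_k\varepsilon_{k-1}.$$

The epoch therefore lasts $\tilde O(N_k+K^{3/2}\sqrt{N_k}/\varepsilon_{k-1})$ episodes. Since $N_k\varepsilon_{k-1}=2R(N_{k-1})$, its regret is $\tilde O(R(T)+K^{3/2}\sqrt T)$.

There are at most $\ell$ epochs. For the last index $k$ we have $2N_k>T$. Switching to $\bar\pi_k$ is then an improvement, and playing it for the remaining episodes adds regret at most $T\varepsilon_k\le2R(T)$. $\square$
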